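\documentclass[10pt,reqno]{amsart}
\usepackage{amssymb}

\newtheorem{thm}{Theorem}
\newtheorem{prp}{Proposition}
\newtheorem{lemma}{Lemma}
\newtheorem{rem}{Remark}

\begin{document}

\title[Stabilizing charges of convex polygons]{Every closed orientable surface occurs among the stabilizing charges of a convex polygon}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
Positive charges are placed at the joints of a polygonal linkage. We study the set of all such systems of charges, up to a common factor, for which a given strictly convex configuration minimizes the Coulomb potential. For four and five bars this set is known to be a disc. We prove that in general it is, for almost every configuration, a once punctured closed orientable surface, possibly disconnected, and that every closed orientable surface appears as a union of its components. A given surface appears for an open set of thin convex configurations of any linkage whose bars are short enough relative to the perimeter. For suitable sidelengths, the genus and the number of components are exponential in the number of bars. We also find a convex equilibrium with at most twelve bars from which some nearby shapes cannot be reached by any small change of the charges.
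\end{abstract}

\maketitle

\section{Introduction}

\subsection*{Preliminary remarks}
Khimshiashvili, Panina and Siersma \cite{KPS} proposed to steer a polygonal linkage by the values of point charges sitting at its joints. In their terminology, a system of charges \emph{stabilizes} a configuration if this configuration is a global minimum of the Coulomb potential. One of the first questions they ask is to describe the set of all charges which stabilize a given configuration. This is the question treated here, for positive charges and strictly convex configurations.

The answer is known for quadrilaterals \cite{KPS} and, by joint work of the same authors with Zolotov \cite{KPSZ}, for pentagons. In both cases three suitably placed charges can be prescribed at will, and they determine the others uniquely. Up to a common factor, the stabilizing charges thus form an open disc. The navigation algorithms of both papers rest on this uniqueness. For $n$ bars, it is observed in \cite{KPSZ} that the stabilizing charges satisfy $n-3$ quadratic equations. A disc appears for all $n$ in a related problem: by a theorem of Winter \cite[Theorem 3.2]{Win}, the Wachspress coordinates of any interior point of a convex polygon stabilize it for the potential $-\sum q_iq_j|p_i-p_j|^2$.

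We show that for the Coulomb potential the simple picture does not survive. Generically the stabilizing charges form an orientable surface with a single end, but there is no further restriction on its compact components. This is a universality theorem in the spirit of those of Kapovich and Millson \cite{KM} and of Jordan and Steiner \cite{JS}. Those theorems concern configuration spaces, and their complexity is built into the graph of the mechanism. Here the graph is a cycle, the bars may be equal, and the configuration is convex and is the only global minimum.

\subsection*{Definitions and results}
Let $L$ be a closed polygonal linkage with $n\ge4$ bars, and let $M(L)$ be the space of its planar configurations $P=(p_0,\dots,p_{n-1})$ modulo isometries. Indices are taken modulo $n$. The strictly convex configurations form a manifold of dimension $n-3$, on which the diagonals issuing from one vertex are coordinates. Put $r_{ij}=|p_i-p_j|$. The \emph{effective potential} of charges $q=(q_0,\dots,q_{n-1})$ is
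\[
E_q=\sum q_iq_jV(r_{ij}),\qquad V'(r)=-r^{1-s},
\]
where the sum runs over the diagonals. The Coulomb potential $V=1/r$ corresponds to $s=3$. All our results hold for any fixed $s>1$. This covers $V=r^{-\alpha}/\alpha$ with $\alpha>0$, and $V=-\ln r$.

For a strictly convex $P$ we put
\[
S(P)=\Big\{q:\ q_i>0,\ \sum q_i=1,\ q\text{ stabilizes }P\Big\}.
\]
A point of $S(P)$ is \emph{regular} if the map $q\mapsto d_PE_q\in T_P^*M(L)$ is a submersion there. We say that a closed surface $\Sigma$ \emph{occurs} in $S(P)$ if some union of connected components of $S(P)$ consists of regular points and is diffeomorphic to $\Sigma$. Surfaces need not be connected.

\medskip
The \textbf{main results} are the following, the second being the principal one.
\begin{enumerate}
\item For every strictly convex $P$ the set $S(P)$ is nonempty. For almost every strictly convex configuration of any linkage, it is a closed orientable surface with one point removed (Theorem \ref{structure}).
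\item Every closed orientable surface $\Sigma$ occurs in $S(P)$ for some strictly convex $P$. It does so for a nonempty open set of configurations of any linkage whose bars are sufficiently short relative to the perimeter, depending on $\Sigma$. This includes all equilateral linkages with sufficiently many bars (Theorem \ref{universal}).
\item For suitable convex polygons, the genus of a component of $S(P)$, or the number of components, is exponential in $n$. The same holds for the number of stabilizing systems with $n-3$ controlling charges and three charges equal to $+1$ (Theorem \ref{exponential}).
\item There is a convex equilibrium of a linkage with at most twelve bars at which local control fails, even if all the charges may be varied (Theorem \ref{wall}).
\end{enumerate}

The proofs of (2)--(4) use thin polygons built from small groups of four vertices. Such a group has a one-parameter family of internal equilibria, and the rest of the polygon feels only its total charge. The key fact is that the total charge has a nondegenerate maximum along this family. Each group therefore contributes the square of a variable to the equilibrium equations. Additional, almost aligned vertices let us choose the remaining terms almost freely.

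\section{Stabilizing charges of a convex polygon}

Put $\omega_{jk}=q_jq_kr_{jk}^{-s}$. By the Lagrange rule, a strictly convex $P$ is a critical point of $E_q$ if and only if there are numbers $\tau_j$, the \emph{stresses} of the bars, such that for all $j$
\begin{equation}\label{force}
F_j:=\sum_{k\ne j,j\pm1}\omega_{jk}(p_j-p_k)+\tau_j(p_{j+1}-p_j)+\tau_{j-1}(p_{j-1}-p_j)=0 .
\end{equation}
We are free to include the repulsion between the two ends of a bar in the sum. This only increases the stress of that bar by the corresponding $\omega_{j,j+1}$.

For all $q$ and $\tau$, the forces $F_j$ have zero sum and zero total moment. Hence \eqref{force} amounts to $2n-3$ scalar equations. Explicitly, if two vertices have different abscissas, we may drop both equations at one of them and the vertical equation at the other.

The quotient of this $(2n-3)$-dimensional space of forces by the forces exerted by the bars is $T^*_PM(L)$, and the class of $(F_j)$ is $-d_PE_q$. So regularity means that the $2n-3$ equations have independent differentials with respect to $(q,\tau)$. The equations are invariant under $(q,\tau)\mapsto(\lambda q,\lambda^2\tau)$, and we normalize $q$ in whatever way is convenient.

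If $k\neq j,j\pm1$, strict convexity gives
\[
p_k-p_j=\lambda^+_{jk}(p_{j+1}-p_j)+\lambda^-_{jk}(p_{j-1}-p_j),\qquad \lambda_{jk}^\pm>0 .
\]
Define the linear forms $\Lambda_j^\pm(q)=\sum_{k\ne j,j\pm1}\lambda^\pm_{jk}r_{jk}^{-s}q_k$.

\begin{lemma}\label{edges}
A strictly convex $P$ is critical for real charges $q$ if and only if
\begin{equation}\label{edge}
q_j\Lambda_j^+(q)=q_{j+1}\Lambda_{j+1}^-(q)
\end{equation}
for all $j$. In this case both sides equal $\tau_j$. Any three consecutive equations \eqref{edge} follow from the other $n-3$.
\end{lemma}

\begin{proof}
The first two claims follow from
\[
F_j=(\tau_j-q_j\Lambda_j^+)(p_{j+1}-p_j)+(\tau_{j-1}-q_j\Lambda_j^-)(p_{j-1}-p_j).
\]
Taking $\tau=0$, we see that the forces $(q_j\Lambda_j^+-q_{j+1}\Lambda_{j+1}^-)(p_{j+1}-p_j)$, acting along the sides, always have zero sum and moment. The lines of three consecutive sides are neither concurrent nor all parallel. Thus three forces along them can balance only if they all vanish.
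\end{proof}

We use the following theorem of Connelly \cite{Con}; see also \cite[Theorem 3.1]{CJTZ}. \emph{If a strictly convex polygon satisfies \eqref{force} with positive numbers $\tau_j$ and $\omega_{jk}$, then}
\[
\Omega(P')=\sum_{j}\tau_j|p_j'-p_{j+1}'|^2-\sum_{\mathrm{diagonals}}\omega_{jk}|p'_j-p'_k|^2\ \ge\ 0
\]
\emph{for all points $p_0',\dots,p_{n-1}'$.} We combine it with the convexity of the potential in the squared diagonals, which was used for pentagons in \cite{KPSZ}.

\begin{prp}\label{global}
If a strictly convex $P$ is critical for positive charges $q$, then it is the unique global minimum of $E_q$ on $M(L)$, and this minimum is nondegenerate.
\end{prp}

\begin{proof}
By Lemma \ref{edges}, all $\tau_j$ are positive. Moreover $\Omega(P)=-\sum\langle F_j,p_j\rangle=0$. Write $V(r)=W(r^2)$, so that $W'(r^2)=-r^{-s}/2$ and $W''>0$. A configuration $P'\in M(L)$ has the same sides as $P$. Therefore
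\[
E_q(P')-E_q(P)=\tfrac12\Omega(P')+\sum q_jq_k\Big[W(r_{jk}'^{\,2})-W(r_{jk}^2)-W'(r_{jk}^2)(r_{jk}'^{\,2}-r_{jk}^2)\Big].
\]
All terms are nonnegative, and the sum vanishes only if $P'$ is congruent to $P$. Near $P$ the sum is at least a positive constant times $\sum(r'_{jk}-r_{jk})^2$. This gives nondegeneracy.
\end{proof}

Thus $S(P)$ is the set of normalized positive solutions of \eqref{edge}. In the simplex $\{q_i\ge0,\ \sum q_i=1\}$, let $C$ be the cycle formed by the $n$ edges $q_j+q_{j+1}=1$.

\begin{thm}\label{structure}
\begin{enumerate}
\item For every strictly convex $P$, the closure of $S(P)$ is $S(P)\cup C$. Near $C$, it is a topological surface with boundary $C$. In particular, $S(P)\ne\emptyset$.
\item For almost every strictly convex $P\in M(L)$, all points of $S(P)$ are regular, and $S(P)$ is homeomorphic to a closed orientable surface minus one point.
\end{enumerate}
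\end{thm}

\begin{proof}
(1) Let $q\ge0$ solve \eqref{edge}, with some $q_j=0$. Then $\tau_j=0$. The forms $\Lambda_k^+$ and $\Lambda_k^-$ involve the same variables, with positive coefficients, so $\tau_{k-1}=0$ implies $\tau_k=0$ (cf.\ \cite[Proposition 3.2]{CJTZ}). Hence all stresses vanish, and $q_iq_k=0$ for every diagonal. This means that $q\in C$. Conversely, all points of $C$ are solutions. It remains to describe the solutions near $C$.

Take a point of $C$ with $q_0,q_1>0$, and normalize $q_0=1$. By Lemma \ref{edges} we only need the equations with $2\le j\le n-2$. All the forms $\Lambda$ in them are positive near our point. By the implicit function theorem, the real solutions form a surface with coordinates $(q_1,q_2)$. On it, $q_3,\dots,q_{n-1}$ are positive multiples of $q_2$. So $S(P)$ is locally the half-plane $q_2>0$, with boundary $C$.

Now take the vertex $(1,0,\dots,0)$. Normalize $q_0=1$ and use the equations with $1\le j\le n-3$. The forms $\Lambda^\pm_j$ with $2\le j\le n-2$ are positive near the vertex, while $q_1\Lambda_1^+$ vanishes there to second order. So the real solutions form a surface with coordinates $(q_1,q_{n-1})$. On it, $q_3,\dots,q_{n-2}$ are bounded positive multiples of $q_2$. The first equation then reads
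\[
q_1(aq_{n-1}+bq_2)=q_2\Lambda_2^-,
\]
with $a>0$ and $b$ bounded. Hence $q_2$ is a positive multiple of $q_1q_{n-1}$. So $S(P)$ is locally the quadrant $q_1,q_{n-1}>0$, again with boundary $C$.

(2) The Hessian in Proposition \ref{global} is nondegenerate. Therefore the pairs $(P,q)$ with $q\in S(P)$ form a manifold, and its projection to $M(L)$ is a submersion exactly where $q$ is regular. By Sard's theorem, for almost all $P$ the set $S(P)$ is a regular level set of a map from the open simplex to $\mathbb R^{n-3}$. It is then an orientable surface. By (1), it is the interior of a compact surface with one boundary circle.
\end{proof}

In particular, every strictly convex configuration can be stabilized when all the charges are at our disposal, as was expected in \cite{KPS} for equilateral linkages.

We finish the section with two perturbation lemmas. A \emph{regular piece} of a system of smooth equations is a compact, relatively open subset of its solution set along which the equations have independent differentials.

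\begin{lemma}\label{persist}
Let $X$ be a regular piece of a system. Every system that is sufficiently $C^1$-close to it on a neighborhood of $X$ has a regular piece which is close to $X$ and diffeomorphic to $X$.
\end{lemma}

\begin{proof}
Apply the implicit function theorem in the normal discs of a small tubular neighborhood of $X$. Each disc contains exactly one solution of the new system.
\end{proof}

Thus the polygons $P$ for which a given surface occurs in $S(P)$ form an open set.

\begin{lemma}\label{fine}
Suppose that $\Sigma$ occurs in $S(P_*)$ for some strictly convex polygon $P_*$. Then there is $\kappa>0$ with the following property. Every linkage whose bars are all shorter than $\kappa$ times its perimeter has a strictly convex configuration $P$ such that $\Sigma$ occurs in $S(P)$.
\end{lemma}

\begin{proof}
Scaling a polygon does not change its stabilizing charges, so let all perimeters be $1$. Any sidelengths close to those of $P_*$ are realized by a polygon close to $P_*$: keep the diagonals from one vertex fixed.

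If $\kappa$ is small, the linkage can be cut into chains whose lengths are close to the sidelengths of $P_*$. Straightening the chains gives a configuration $P_0$. It is a strictly convex polygon $P_1$ with some new vertices marked on its sides, and $\Sigma$ occurs in $S(P_1)$. Bending each chain slightly outwards, and adjusting $P_1$ to the new chord lengths, we obtain strictly convex configurations $P$ arbitrarily close to $P_0$.

Consider \eqref{force} with the repulsion of all pairs included, and allow the charges at the new vertices to have any sign. A solution for $P_1$ extends to $P_0$: put zero charges at the new vertices, and let all bars of a chain pull with the same force.

At a new vertex $v$, the equation normal to the side says that $q_v$ times the outward component of the field is zero. That component is positive. The tangential equation determines the difference between the pulls of the two adjacent bars. So near the extended solutions, the new equations determine the new unknowns with nonzero Jacobian, and the remaining equations become those of $P_1$. Hence the system for $P_0$ has a regular piece diffeomorphic to $\Sigma$. By Lemma \ref{persist}, so does the system for $P$.

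On this piece the old charges and all stresses are positive, by continuity. At a new vertex $v$ of $P$, project \eqref{force} on the outward normal of one adjacent bar. The field has a positive component, and the pull of the other bar has a strictly negative one. Hence $q_v>0$, and the piece lies in $S(P)$ by Proposition \ref{global}.
\end{proof}

\section{Coulomb control of thin polygons}

Consider a strictly convex polygon whose vertices $(x_j,y_j)$ have distinct abscissas. Its \emph{flat equations} are the equations \eqref{force} with
\[
\omega_{jk}=q_jq_k|x_j-x_k|^{-s}.
\]
Its \emph{compression} is the polygon with vertices $(x_j,\varepsilon y_j)$. After the vertical components are divided by $\varepsilon$, the true equations of the compression converge to the flat equations as $\varepsilon\to0$. Here and below, convergence is uniform on compact sets, with all derivatives. By Lemma \ref{persist}, it suffices to construct regular pieces of flat equations with positive charges.

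\subsection*{The polygons}
Let $G(x,c)=\min(x,c)\,(1-\max(x,c))$. Our polygons have two \emph{tips} $A=(0,0)$ and $B=(1,0)$, and are of the form
\[
-f^-(x)\le y\le f^+(x),\qquad f^\pm(x)=\sum_{v\text{ on side }\pm}\theta_v\,G(x,x_v),\qquad 0\le x\le 1 .
\]
So each vertex $v$ other than a tip is specified by its side ($+$ for the top, $-$ for the bottom), its abscissa $x_v$, and its \emph{bend} $\theta_v>0$. The bend is the drop in the slope of $f^\pm$ at $v$. If both sides contain vertices, the polygon is strictly convex.

Fix a large number $R$, to be chosen in Lemma \ref{cell}. Let $\delta>0$ be a small parameter, and put
\[
\Theta=3+1/R,\qquad \eta=\delta^{(s-1)/2}.
\]
Since $s>1$, we have $\eta\to0$ as $\delta\to0$.

The vertices other than the tips are grouped into \emph{stations}. A station has a position $c\in(0,1)$, a sign $\sigma=\pm1$ and an \emph{excess} $e\in\mathbb R$. These data do not depend on $\delta$, and the positions are distinct. There are two kinds of stations. We describe them together with a rescaling of their unknown charges; all the variables $u$ are positive.

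A \emph{cell} consists of four vertices:
\[
\begin{array}{l|cccc}
 & v_0&v_1&v_2&v_3\\ \hline
\text{side}&-\sigma&\sigma&\sigma&\sigma\\
\text{abscissa}&c&c-\delta&c+\delta&c+R\delta\\
\text{bend}&\Theta-\sigma\eta e&2&1&1/R\\
\text{charge}&\delta\eta u_0&\eta u_1&\eta u_2&\eta u_3
\end{array}
\]
Its \emph{signed charge} is $w=\sigma(u_1+u_2+u_3)$.

A \emph{bead} has $e\ne0$ and $\sigma=\operatorname{sign}e$. It is a single vertex on side $\sigma$, with abscissa $c$, bend $\eta|e|$ and charge $\eta u$. Its signed charge is $w=\sigma u$.

We take $m\ge2$ cells, with positions $c_1<\dots<c_m$, signs $\sigma_i$ and excesses $e_i$. We add finitely many beads at positions $c\in(c_1,c_m)$, with excesses $e_c$. Put
\[
f(x)=\Theta\sum_{i=1}^mG(x,c_i),\qquad d(x)=\sum_{\text{stations}}e\,G(x,c).
\]
In a cell, the bends of $v_1,v_2,v_3$ have sum $\Theta$, and the mean of their abscissas weighted by the bends is $c$. Since $G(x,\cdot)$ is affine on each side of $x$, we have the exact identity
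\begin{equation}\label{exact}
f^+-f^-=\eta d\qquad\text{outside the intervals }[c_i-\delta,c_i+R\delta].
\end{equation}
Also $f^\pm\to f$ as $\delta\to0$.

\subsection*{The limit equations}
In the flat equations we include the repulsion of all pairs except the pairs $v_1v_2$ and $v_2v_3$ of each cell. The \emph{tension} of a bar is the size of the horizontal component of its pull, that is, $\tau_j|x_{j+1}-x_j|$. We normalize the charges by $q_Aq_B=2$, and put $t=q_A/q_B$.

The stations divide $[0,1]$ into \emph{gaps}. Over each gap there is one bottom bar and one top bar. We write their tensions as $T$ and $T+\eta D$, respectively, with separate unknowns $T,D$ for each gap.

The bar opposite to a bead thus receives two tensions, and we add the equation that they are equal. It is convenient to regard this bar as cut at an uncharged auxiliary point, which belongs to the station of the bead. The added equation says that the net force at this point vanishes. That force is automatically directed along the bar.

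The flat equations are equivalent, by an invertible linear recombination, to the following ones.
\begin{enumerate}
\item[(a)] The horizontal force on $A$ vanishes.
\item[(b)] The forces on each station have zero sum and zero moment.
\item[(c)] In each cell, the forces on $v_1$ and $v_3$ and the vertical force on $v_2$ vanish.
\end{enumerate}
Indeed, in a cell, (b) and (c) leave two opposite horizontal forces on $v_0$ and $v_2$ with zero moment. They vanish because these vertices have different heights. For a bead, (b) suffices because the bead does not lie on the line of the opposite bar. The three remaining equations at the tips are the redundant ones.

We now let $\delta\to0$. Equation (a) tends to $2T=q_Aq_B$, that is, to $T=1$ on the first gap.

To write (b), encode a force $(X,Y)$ applied at $(x_0,y_0)$ by the number $X$ and the affine function $x\mapsto Xy_0+Y(x-x_0)$. Forces have zero sum and moment exactly when both the numbers and the functions add up to zero. Forces inside a station cancel exactly, and forces between different stations are $O(\eta^2)$. The tips act on a station with forces $O(\eta)$.

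Let the subscripts $\ell$ and $r$ refer to the gaps on the left and on the right of the station. Thus $f_r$, $f^\pm_r$, $d_r$ are the affine functions that agree with $f$, $f^\pm$, $d$ on the right gap. The equation for the numbers $X$ tends to $T_r=T_\ell$. So in the limit $T=1$ on all gaps.

By \eqref{exact}, the two bars on the right contribute the function
\[
(T_r+\eta D_r)f_r^+-T_rf_r^-=\eta\,(T_rd_r+D_rf_r^+).
\]
The two bars on the left contribute the analogous function with the opposite sign. The action of the tips on a charge $q$ at $(x_0,y_0)$ contributes
\[
qy_0\big(q_Ax_0^{-s}\,x+q_B(1-x_0)^{-s}(x-1)\big).
\]
Put $\alpha=q_Ac^{-s}$ and $\beta=q_B(1-c)^{-s}$. Divide the equation for the functions by $\eta$, pass to the limit, and substitute $T=1$. We get
\begin{equation}\label{station}
d_r-d_\ell+D_rf_r-D_\ell f_\ell+wf(c)\big(\alpha x+\beta(x-1)\big)=0\qquad\text{for all }x .
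\end{equation}

Next we treat (c). Put $h=u_1u_3(R+1)^{1-s}$.

\begin{lemma}\label{cell}
The equations {\rm(c)} of a cell converge as $\delta\to0$. For $T=1$ and $0<h<1/2$, their limits determine $u_0,\dots,u_3>0$ and the two inner tensions as smooth functions of $h$, with nonzero Jacobian. The functions $u_2(h)$ and $U(h)=u_1+u_2+u_3$ are the same for all cells, and $u_2'>0$. If $R$ is large enough, $U$ has a nondegenerate local maximum.
\end{lemma}

\begin{proof}
By symmetry we may assume $\sigma=+1$. Since $\eta^2=\delta^{s-1}$, the repulsion between $v_1$ and $v_3$ has horizontal component exactly $h$. The coefficients $\omega$ between $v_0$ and $v_1,v_2,v_3$ are exactly $u_0u_1$, $u_0u_2$ and $u_0u_3R^{-s}$. The vectors from $v_0$ to these three vertices tend to $(0,2f(c))$. Charges outside the cell exert forces that tend to zero.

Let $k$ be the slope of the bar to the left of $v_1$. The next three top bars have slopes $k-2$, $k-3$ and $k-3-1/R$. The chord $v_1v_3$ has slope
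\[
k-2-\frac{R-1}{R+1}=k-3+\frac2{R+1}.
\]
In the limit, the horizontal equations at $v_1$ and $v_3$ say that both inner tensions equal $1+h$. The three vertical equations then become
\begin{gather*}
2f(c)\,u_0u_1=2-\frac{R-1}{R+1}\,h,\qquad 2f(c)\,u_0u_2=1+h,\\
2f(c)\,u_0u_3=R^{s-1}\Big(1-\frac{2R}{R+1}\,h\Big).
\end{gather*}
The products $u_0u_1$, $u_0u_2$, $u_0u_3$, $u_1u_3$ are coordinates on the positive orthant. This proves solvability with nonzero Jacobian.

The numbers $u_1,u_2,u_3$ are the three right-hand sides multiplied by $\xi=1/(2f(c)u_0)$. By the definition of $h$,
\[
\xi^2=\frac{(1+1/R)^{s-1}\,h}{\big(2-\frac{R-1}{R+1}h\big)\big(1-\frac{2R}{R+1}h\big)} .
\]
So $u_1,u_2,u_3$ do not depend on $c$, and $u_2=(1+h)\xi$ has positive derivative. As $R\to\infty$, we have on $(0,1/2)$
\[
\big(R^{1-s}U(h)\big)^2\ \longrightarrow\ \frac{h(1-2h)}{2-h}=2h+3-\frac6{2-h}.
\]
The limit has a nondegenerate maximum at $h=2-\sqrt3<1/2$. The convergence holds with derivatives, so $U$ has one too when $R$ is large.
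\end{proof}

We fix such an $R$. Near the maximum we replace $h$ by a coordinate $\zeta$ in which
\[
U=U_*-\zeta^2 .
\]
The $i$th cell then has signed charge $w_i=\sigma_i(U_*-\zeta_i^2)$.

\subsection*{Reduction to $m-1$ equations}
Fix the positions and signs of the cells. The excesses $e_i$ and the beads remain at our disposal.

\begin{prp}\label{reduce}
There are positive smooth functions $\rho_i(t)$ and a number $z_*>0$, independent of the excesses and the beads, with the following properties. Put $z_i=\sqrt{\rho_i(t)}\,\zeta_i$, and consider the region $1<t<3$, $|z_i|<z_*$.
\begin{enumerate}
\item After an invertible recombination, all but $m-1$ of the limit equations determine the other unknowns as smooth functions of $(t,z_1,\dots,z_m)$, with nonzero Jacobian and with positive charges. The remaining equations become
\begin{equation}\label{reduced}
\sigma_iz_i^2-\sigma_{i+1}z_{i+1}^2=g_i(t),\qquad i=1,\dots,m-1 .
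\end{equation}
\item The tuples $(g_1,\dots,g_{m-1})$ obtained by choosing the excesses and the beads are dense in $C^1([1,3],\mathbb R^{m-1})$.
\item Let $k=1$ or $2$, and fix $k$ positions between each two consecutive cells. Using beads at these positions only, one can prescribe the $k$-jets of all the $g_i$ at $t=2$. The required excesses depend affinely on the jets, a bead of excess zero being omitted.
\item Every regular piece of \eqref{reduced} in the above region occurs in $S(P)$, where $P$ is the compression of our polygon, first $\delta$ and then $\varepsilon$ being taken small enough.
\end{enumerate}
\end{prp}

\begin{proof}
(1) It remains to solve \eqref{station}. We have
\[
d_r-d_\ell=e\,(c-x),\qquad f_r-f_\ell=\theta\,(c-x),
\]
where $\theta=\Theta$ for a cell and $\theta=0$ for a bead. Define the following functions of $t$:
\[
H=\alpha c-\beta(1-c),\qquad K_\ell=\alpha f_\ell(0)+\beta f_\ell(1),\qquad K_r=\alpha f_r(0)+\beta f_r(1).
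\]
Then $K_r-K_\ell=\theta H$. Since $f$ is concave and positive on $(0,1)$, both $K_\ell$ and $K_r$ are positive. The value of \eqref{station} at $x=c$ and its slope give
\[
D_r-D_\ell=-wH,\qquad wK_r=e+\theta D_\ell .
\]

For a bead, this says that $u=|e|/K_r>0$ and
\[
D_r-D_\ell=-e\,\psi_c(t),\qquad\text{where }\psi_c=H/K_r .
\]
For the $i$th cell it is equivalent to
\[
\Theta D_\ell=w_iK_{r,i}-e_i,\qquad \Theta D_r=w_iK_{\ell,i}-e_i .
\]
We use these equations to determine the charges of the beads, the value of $D$ on the first gap, its value to the right of each cell, and then its value to the right of each bead. The equations left over are those for $D_\ell$ at the cells $2,\dots,m$. They read
\begin{equation}\label{between}
w_{i+1}K_{r,i+1}-w_iK_{\ell,i}=\gamma_i(t):=e_{i+1}-e_i-\Theta\sum_{c_i<c<c_{i+1}}e_c\psi_c(t),
\end{equation}
where the sum is over beads.

Put $\rho_1=1$ and $\rho_{i+1}=\rho_iK_{r,i+1}/K_{\ell,i}$. Multiplying \eqref{between} by $\rho_i/K_{\ell,i}$ gives \eqref{reduced}, with
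\begin{equation}\label{gi}
g_i=\frac{\rho_i}{K_{\ell,i}}\,\gamma_i+U_*(\sigma_i\rho_i-\sigma_{i+1}\rho_{i+1}).
\end{equation}
The function $f$ does not depend on the excesses or the beads. Hence neither do the functions $K_{\ell,i}$, $K_{r,i}$ and $\rho_i$, and $z_*$ can be chosen independently of them.

(2) By \eqref{gi}, it suffices to prove the claim for the $\gamma_i$. Independently for each $i$, the function $\gamma_i$ is an arbitrary finite linear combination of $1$ and of the $\psi_c$ with $c_i<c<c_{i+1}$. On this interval $f(x)=\lambda(1-x)+\mu x$ with $\lambda,\mu>0$. Putting $\nu=(c/(1-c))^s$, we find
\[
\psi_c(t)=\frac{ct-(1-c)\nu}{\lambda t+\mu\nu},\qquad
\psi_c'(t)=\frac{\nu f(c)}{(\lambda t+\mu\nu)^2}.
\]
So $\psi_c'$ is a positive multiple of $(t+b)^{-2}$, where $b=\mu\nu/\lambda>0$ is a strictly increasing function of $c$.

Differentiating in $b$ at some value $b_0$, we see that the closed span of the $\psi_c'$ in $C[1,3]$ contains all $(t+b_0)^{-j}$ with $j\ge2$. By the Weierstrass theorem in the variable $1/(t+b_0)$, this span is all of $C[1,3]$. Integrating and adding constants gives (2).

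(3) One function $(t+b)^{-2}$ has nonzero value at $t=2$. Two such functions with different $b$ have linearly independent $1$-jets there. So the constant and the $k$ excesses in $\gamma_i$ correspond linearly and bijectively to the $k$-jet of $\gamma_i$. We take $e_1=0$ and apply \eqref{gi}.

(4) By (1), a regular piece of \eqref{reduced} gives a regular piece of the limit equations. By Lemma \ref{persist}, it persists in the rescaled equations (a)--(c) for small $\delta>0$. For a fixed $\delta$ the rescalings are invertible, so we obtain a regular piece of the flat equations, with positive charges. Lemma \ref{persist} transfers it to the compression, and Proposition \ref{global} shows that it lies in $S(P)$.
\end{proof}

\section{Universality of stabilizing charges}

\begin{thm}\label{universal}
For every closed orientable surface $\Sigma$, connected or not, there is $\kappa>0$ with the following property. If all bars of a linkage are shorter than $\kappa$ times its perimeter, then $\Sigma$ occurs in $S(P)$ for a nonempty open set of its strictly convex configurations $P$. In particular, this holds for all equilateral linkages with sufficiently many bars.
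\end{thm}

\begin{proof}
By Lemmas \ref{persist} and \ref{fine}, it suffices to find one strictly convex polygon for which $\Sigma$ occurs. Take three cells with signs $+,-,+$. With $G_1=g_1$ and $G_2=-g_2$, the system \eqref{reduced} is
\begin{equation}\label{three}
z_1^2+z_2^2=G_1(t),\qquad z_2^2+z_3^2=G_2(t).
\end{equation}
By Proposition \ref{reduce} and Lemma \ref{persist}, we only need smooth $G_1,G_2$ on $[1,3]$ for which \eqref{three} has a regular piece diffeomorphic to $\Sigma$ over $1<t<3$. The restriction $|z_i|<z_*$ is then met by multiplying both functions by a small positive constant.

Let the components of $\Sigma$ have genera $k_1,\dots,k_N$. Choose $G_1,G_2$ so that:
\begin{itemize}
\item the set $\{\min(G_1,G_2)\ge0\}$ is a union of disjoint closed intervals $I_1,\dots,I_N$ in $(1,3)$, and both functions are positive inside these intervals;
\item at each endpoint, exactly one of $G_1,G_2$ vanishes, and the zero is simple;
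\item $G_1-G_2$ has exactly $k_j+1$ zeros in $I_j$, all of them simple.
\end{itemize}
To obtain such a pair, start with a function $G_0$ that has only simple zeros and is nonnegative exactly on $N$ disjoint intervals in $(1,3)$. Put $G_{1,2}=G_0\pm\varphi$. Here $\varphi$ is a small multiple of a function which has $k_j+1$ simple zeros inside the $j$th interval and no other zeros on it.

The solution set of \eqref{three} is compact. To check regularity, suppose that a nontrivial combination of the two differentials, with coefficients $a$ and $b$, vanishes at a solution. Then
\[
az_1=bz_3=(a+b)z_2=0,\qquad aG_1'+bG_2'=0 .
\]
If $b=0$, then $G_1=G_1'=0$, which is excluded. The case $a=0$ is similar. If $ab\ne0$, then $z_1=z_3=0$ and $G_1=G_2=z_2^2$. This common value is not zero, so $a=-b$ and $G_1'=G_2'$, which is excluded too. The solution set is thus a regular level set in $\mathbb R^4$, and hence a closed orientable surface.

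Its part over $I_j$ is glued from eight copies of the curvilinear polygon
\[
\{(t,z_2^2):\ t\in I_j,\ 0\le z_2^2\le\min(G_1,G_2)\},
\]
one for each choice of signs of $z_1,z_2,z_3$. This polygon has $k_j+3$ sides. On one of them $z_2=0$, and on the other $k_j+2$ alternately $z_1=0$ and $z_3=0$. Each coordinate vanishes on some side, so the glued surface is connected. Two copies meet along each side and four meet at each corner. The Euler characteristic is therefore
\[
8-4(k_j+3)+2(k_j+3)=2-2k_j ,
\]
and the genus is $k_j$.
\end{proof}

This proof uses approximation and gives no estimate for the number of vertices. For particular surfaces one can be economical.

\begin{thm}\label{exponential}
For every $m\ge3$, each of the following properties is enjoyed by some strictly convex polygon $P$ with at most $5m+1$ vertices.
\begin{enumerate}
\item $S(P)$ has a closed component of genus $1+(m-4)2^{m-3}$.
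\item At least $2^{m-3}$ components of $S(P)$ are spheres.
\item With the charges at three suitable vertices fixed to $+1$, there are at least $2^{m-3}$ isolated systems of positive controlling charges at the other vertices that stabilize $P$.
\end{enumerate}
\end{thm}

\begin{proof}
We use $m$ cells and at most one bead between consecutive cells. This gives at most $2+4m+(m-1)=5m+1$ vertices.

(1) Take a convex $m$-gon $\Pi$ without vertical sides in a plane with coordinates $X,Y$. Write it as $\{\sigma_i(Y-a_i-b_iX)\ge0,\ i=1,\dots,m\}$, and consider the compact set
\[
Z=\{(X,Y,z):\ \sigma_iz_i^2=Y-a_i-b_iX,\ i=1,\dots,m\}.
\]
This is a classical intersection of quadrics; see \cite{GL}. A linear relation between the differentials can involve only the equations with $z_i=0$. There are at most two of these, and their lines are not parallel. So $Z$ is a regular, hence orientable, surface. It is glued from $2^m$ copies of $\Pi$ and is connected. Its Euler characteristic is $2^m-m2^{m-1}+m2^{m-2}$, which gives the stated genus.

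Eliminating $Y$, we write $Z$ as
\[
\sigma_iz_i^2-\sigma_{i+1}z_{i+1}^2=(a_{i+1}-a_i)+(b_{i+1}-b_i)X .
\]
For a small $\lambda>0$, use Proposition \ref{reduce}(3) to arrange that
\[
g_i(2)=\lambda(a_{i+1}-a_i),\qquad g_i'(2)=b_{i+1}-b_i .
\]
The excesses, and hence the $g_i''$, stay bounded as $\lambda\to0$. In \eqref{reduced}, put $t=2+\lambda X$, replace $z_i$ by $\sqrt\lambda\,z_i$, and divide by $\lambda$. The resulting system converges to that of $Z$. So for small $\lambda$, the system \eqref{reduced} has a regular piece diffeomorphic to $Z$ near $t=2$, $z=0$. Apply Proposition \ref{reduce}(4).

(2) Repeat the argument with three inequalities defining a triangle and $m-3$ inequalities that hold strictly on it. Then $Z$ consists of $2^{m-3}$ spheres, distinguished by the signs of $z_4,\dots,z_m$.

(3) Take $\sigma_1=1$, $\sigma_2=-1$, and any other signs. Add two equations saying that the vertices $v_2$ of the first three cells carry equal charges. Since $u_2'(h)>0$, in the limit they amount to $\zeta_1=\zeta_2=\zeta_3=:\zeta$. The first two equations \eqref{reduced} become
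\[
\big(\sigma_i\rho_i(t)-\sigma_{i+1}\rho_{i+1}(t)\big)\zeta^2=g_i(t),\qquad i=1,2 .
\]
Choose the values $g_i(2)$ so that \eqref{reduced} has a solution with $t=2$ and all $\zeta_i$ equal to the same small positive number. At this solution the first equation has nonzero derivative in $\zeta$. So we can choose $g_2'(2)$ to make the Jacobian of these two equations in $(t,\zeta)$ nonzero.

The other equations determine $z_4^2,\dots,z_m^2$ successively, and these are positive. Changing the signs of $z_4,\dots,z_m$ gives $2^{m-3}$ nondegenerate solutions. They persist as in the proof of Proposition \ref{reduce}(4). Finally, rescale each solution so that the three equal charges are $+1$.
\end{proof}

\begin{rem}
The growth cannot be faster than exponential. Adjoin variables $q_i'$ with $q_iq_i'=1$. Then $S(P)$ becomes a union of components of a set in $\mathbb R^{2n}$ defined by equations of degree at most two. By Milnor's bound \cite{Mil}, the sum of the Betti numbers of such a set is at most $2\cdot3^{2n-1}$. Part {\rm(3)} should be compared with the B\'ezout bound $2^{n-3}$ noted in \cite{KPSZ}.
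\end{rem}

Up to a common factor, the charges have two more degrees of freedom than the linkage. Nevertheless, a small change of the charges need not be able to move a convex minimum in every direction.

\begin{thm}\label{wall}
There are a linkage $L$ with at most twelve bars, a strictly convex $P\in M(L)$, an isolated point $q$ of $S(P)$, and a smooth hypersurface in $M(L)$ through $P$, with the following property. No configuration close to $P$ and lying strictly on a certain side of the hypersurface is a critical point for any charges close to $q$.
\end{thm}

\begin{proof}
Take two cells with signs $+,-$. By Proposition \ref{reduce}(3), with at most two beads we can arrange that $g_1(2)=g_1'(2)=0$ and $g_1''(2)<0$. There are at most twelve vertices. The system \eqref{reduced} is the single equation
\[
\Psi_0(t,z):=z_1^2+z_2^2-g_1(t)=0 ,
\]
and $\Psi_0$ has a nondegenerate local minimum with value zero. By \eqref{gi}, increasing $e_2$ adds a positive function to $g_1$. So as $e_2$ runs over a short closed interval around its initial value, the minimum persists and its value changes sign.

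Take $\delta$ and then $\varepsilon$ small, and perform the elimination of Proposition \ref{reduce}(1) in the true equations of the compression. By the implicit function theorem, they reduce locally to one equation $\Psi(t,z)=0$. Here $\Psi$ is $C^2$-close to $\Psi_0$, uniformly in $e_2$. Hence for some $e_2$ the function $\Psi$ has a nondegenerate local minimum with value exactly zero. Let $P$ be the corresponding polygon and $L$ its linkage. The minimum point gives an isolated point $q$ of $S(P)$.

The same elimination works for all $P'\in M(L)$ near $P$, and gives an equation $\Psi(t,z;P')=0$. Let $\mu(P')$ be the local minimum value of its left-hand side. It is a smooth function, and $\mu(P)=0$.

By Proposition \ref{global}, the Hessian of $E_q$ at $P$ is nondegenerate. So the equilibrium equations have independent differentials when $P'$ is counted among the unknowns. Therefore $d\Psi\ne0$ at our point. The derivatives in $(t,z)$ vanish there, and so $d\mu(P)\ne0$.

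The hypersurface is $\{\mu=0\}$. By Lemma \ref{edges}, the stresses of an equilibrium depend continuously on the configuration and the charges. So the elimination covers all equilibria close to $(P,q)$, and none of them has $\mu(P')>0$.
\end{proof}

\section{Concluding remarks}

Theorems \ref{structure} and \ref{universal} determine exactly which closed surfaces occur among the stabilizing charges of convex polygons: the orientable ones. They do not determine the whole set $S(P)$ in our examples, since we control neither the noncompact component nor possible further compact ones. Is every once punctured closed orientable surface homeomorphic to some $S(P)$?

The set $S(P)$ is a disc for $n\le5$, and by Theorem \ref{wall} it fails to be one for some $n\le12$. We do not know the smallest such $n$.

Our polygons are very thin, and their charges have very different sizes. It would be interesting to know whether $S(P)$ is a disc for regular polygons, or for all polygons inscribed in a circle.

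Finally, the assumption $s>1$ entered twice: in the limit $\eta\to0$, and in the existence of the maximum in Lemma \ref{cell}. The potential in Winter's theorem corresponds to $s=0$. Is $S(P)$ always a disc when $0<s\le1$?

\end{document}
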